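# Collapsing a Large Factor Model to a VAR(1): A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iao and Selvakumar (2024) show that the infinite-order vector autoregression of a dynamic factor model becomes first order as the number $M$ of observables grows. I give a short, self-contained proof with the same rates. Each autoregressive coefficient is the previous one multiplied by a single matrix, and that matrix is $O(1/M)$ because the current shock cannot be forecast. The argument uses no Riccati equation, no matrix inversion lemma and no limit of the filtering covariance. It also yields the companion theorem on likelihoods, with an error rate.

## 1 Introduction

Iao and Selvakumar (2024), henceforth IS, estimate heterogeneous-agent models on repeated cross-sections of micro data. Building on Sargent and Selvakumar (2023), they approximate the structural model by a dynamic factor model (DFM), and the DFM by a reduced-rank first-order vector autoregression (VAR). Their main theorem justifies the second step: the lag-$j$ coefficient of the DFM's infinite-order VAR is $O(M^{-(j-1)})$. A second theorem says that the two log-likelihoods agree in the limit.

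This paper proves both theorems by estimating the *measurement error* instead of the factors. Tomorrow's observation is a known linear function of today's, net of today's measurement error, plus new shocks. The error is serially independent, so a single regression on today's innovation estimates it. That regression divides by the innovation covariance, which is of order $M$ in the directions that matter.

**Existing methods.** The only earlier proof that I know is that of IS. It starts from the Kalman innovations representation and uses an auxiliary predictor to find the limit of the state forecast-error covariance. One form of the Riccati equation then gives the limit and the rate of the filter's closed-loop matrix. A second form gives the limit of the gain, and a trace calculation combines these facts. None of these steps is needed here.

The literature on factor extraction suggests a way to shorten that argument, through the matrix inversion lemma and the information form of the filter. See Picci et al. (2022, proof of Theorem 1) and Barigozzi, Fresoli and Ruiz (2026). That route still takes the VAR from the Kalman recursion, and it bounds the gain and the closed-loop matrix by first bounding the filtered covariance. The proof below derives the VAR directly and bounds none of these three matrices.

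The closest antecedent is Bhamidi, Patel and Pipiras (2023). They establish a VARMA representation of the DFM, which they describe as folklore, using the Wold decomposition and the innovations algorithm. Up to sign and normalization, my matrices $\Phi$ and $\Theta$ are their autoregressive and moving-average coefficients (their equations (2.9) and (4.7)). They also anticipate the order $1/M$ of $\Theta$, on heuristic and numerical grounds (their (3.20)). The representation is therefore not new. What I add is its derivation by one regression, a proof of that order, and the deduction of the two theorems of IS.

Section 2 states the results. Section 3 works out the one-factor case, and Section 4 examines the hypotheses and the rates. Section 5 concludes. The proofs are in Appendix A and use no result from the papers above.

## 2 Framework

Let $x_t\in\mathbb R^N$ be the factors and $y_t\in\mathbb R^M$ the observables. They form the stationary solution of

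$$
x_{t+1}=Ax_t+Cw_{t+1},\qquad y_t=Gx_t+v_t,\qquad t\in\mathbb Z, \tag{1}
$$

where the vectors $w_t\sim\mathcal N(0,I_N)$ and $v_t\sim\mathcal N(0,R)$ are all independent. I write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\succeq$ for the positive semidefinite order.

**Assumption 1.** *As $M\to\infty$:*

1. *$N$, $A$ and $C$ are fixed, and the eigenvalues of $A$ lie inside the unit circle.*
2. *$G$, $A$ and $C$ have rank $N$.*
3. *$\|G^\top G\|=O(M)$ and $\|(G^\top G)^{-1}\|=O(1/M)$.*
4. *$R=\sigma^2I_M$ for a fixed $\sigma>0$.*

These are the conditions under which IS work. Their displayed Assumption 3 leaves out the first condition, the rank of $C$ and the second bound in condition 3, but their Appendix A.2 uses all three. It fixes $A$ and $C$ and invokes stability, and its last display needs $(G^\top G/M)^{-1}$ to be bounded and $CC^\top$ to be invertible. Sections 3 and 4.1 show that the theorem is false if either of the last two requirements is dropped. IS also take $G^\top G/M$ to converge, which is not needed here.

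### 2.1 The VAR representation of high-dimensional factor models

Let $y^t=(y_s)_{s\le t}$, and define

$$
\hat x_t=\mathbb E[x_t\mid y^{t-1}],\qquad \hat y_t=\mathbb E[y_t\mid y^{t-1}]=G\hat x_t,\qquad a_t=y_t-\hat y_t .
$$

Let $\Sigma$ and $\Omega$ be the covariance matrices of $x_t-\hat x_t$ and $a_t$. Each of $a_t=G(x_t-\hat x_t)+v_t$ and $x_t-\hat x_t=(Ax_{t-1}-\hat x_t)+Cw_t$ is a sum of two independent terms, so

$$
\Omega=G\Sigma G^\top+\sigma^2I_M,\qquad \Sigma\succeq CC^\top. \tag{2}
$$

Nothing else about $\Sigma$ enters the proofs. The coefficients studied by IS, who write $\Sigma_\infty$ and $B_j^\infty$, are

$$
B_j=G(A-KG)^{j-1}K,\qquad K=A\Sigma G^\top\Omega^{-1}.
$$

They are easier to handle in terms of

$$
\Phi=GA(G^\top G)^{-1}G^\top,\qquad \Theta=\sigma^2\Phi\,\Omega^{-1}.
$$

Since $\Phi G=GA$, the matrix $\Phi$ is just $A$ written in the space of observables.

**Proposition 1.** *For all $j,k\ge1$,*

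$$
B_j=\Theta^{j-1}(\Phi-\Theta), \tag{3}
$$

$$
y_t=\sum_{j=1}^kB_jy_{t-j}+a_t+\Theta^k\hat y_{t-k}. \tag{4}
$$

Thus $\Theta$ controls every lag after the first. Let $\Pi$ be the orthogonal projection onto the column space of $G$.

**Lemma 1.** *Under Assumption 1, $\|\Phi\|=O(1)$, $\|\Pi\Omega^{-1}\|=O(1/M)$ and $\|\Theta\|=O(1/M)$.*

The main theorem of IS follows at once.

**Theorem 1.** *Under Assumption 1, as $M\to\infty$:*

1. *For every $j\ge2$, $\limsup M^{j-1}\|B_j\|_F<\infty$. In particular $\|B_j\|_F\to0$.*
2. *The infinite-order VAR $y_t=\sum_{j\ge1}B_jy_{t-j}+a_t$ collapses to first order:*

$$
y_t=B_1y_{t-1}+a_t+r_t,\qquad r_t=\sum_{j\ge2}B_jy_{t-j},\qquad \mathbb E|r_t|^2=O(1/M).
$$

*Here $\mathbb E[a_ty_{t-1}^\top]=0$, $\mathbb E[a_ta_t^\top]=\Omega$, and $B_1=GK$ has rank $N$.*

IS use "collapse" to mean that the coefficients after the first vanish. Part 2 adds that their combined contribution vanishes in mean square, summed over all $M$ coordinates.

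### 2.2 Approximating the likelihood

Let $\phi$ be the $\mathcal N(0,\Omega)$ density. Up to a common constant, the log-likelihoods of $y_2,\dots,y_T$ compared in Appendix A.5 of IS are

$$
\ell^{DFM}=\sum_{t=2}^T\log\phi\Big(y_t-\sum_{j=1}^{t-1}B_jy_{t-j}\Big),\qquad
\ell^{1}=\sum_{t=2}^T\log\phi(y_t-B_1y_{t-1}).
$$

The first uses steady-state coefficients from the start of the sample. I therefore also consider $\ell^{ex}$, the exact log-density of $(y_2,\dots,y_T)$ given $y_1$ under (1).

**Theorem 2.** *Under Assumption 1, uniformly in $T\ge2$,*

$$
\mathbb E|\ell^{DFM}-\ell^1|+\mathbb E|\ell^{ex}-\ell^1|=O\Big(\frac{\sqrt T}{M}+\frac{T}{M^2}\Big).
$$

For fixed $T$ this gives Theorem 2 of IS, under either definition of the DFM likelihood. The error still vanishes if $T$ grows more slowly than $M^2$.

## 3 Illustration with a one-factor model

Take $N=1$, $A=\rho\in(0,1)$ and $C=\sigma=1$, and put $g=G^\top G$. Then $\Phi=\rho\Pi$ and $\Omega=I_M+g\Sigma\,\Pi$, so

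$$
\Theta=\frac{\rho}{1+g\Sigma}\,\Pi,\qquad B_2=\frac{\rho^2g\Sigma}{(1+g\Sigma)^2}\,\Pi .
$$

The scalar $\Sigma$ lies between the shock variance $1$ and the unconditional variance $1/(1-\rho^2)$. Hence $\|B_2\|$ is of exact order $1/g$ for $g\ge1$, and there is no need to solve for $\Sigma$.

The case $g=M$ gives the rate in Theorem 1. If $g=\sqrt M$ that rate fails, and if $g=1$ then $B_2$ does not vanish at all. Both cases satisfy $\|G^\top G\|=O(M)$, so the growth condition of IS has to be read as two-sided.

## 4 Robustness

### 4.1 Singular shocks

The rank condition on $C$ cannot be dropped either. Take $N=2$, $\sigma=1$, $G^\top G=MI_2$, $\rho\in(0,1)$ and

$$
A=\begin{pmatrix}0&\rho\\ \rho&0\end{pmatrix},\qquad C=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
$$

The statistic $z_t=G^\top y_t/M$ equals $x_t$ plus $\mathcal N(0,I_2/M)$ noise, and $(I_M-\Pi)y_t$ is independent noise. The pairs $(x_{i,t},z_{i,t})$ with $i+t$ even are independent of those with $i+t$ odd. Hence $\Sigma=\operatorname{diag}(s_1,s_2)$. By (2), $s_1\ge1$, and forecasting $x_{2,t}$ by $\rho z_{1,t-1}$ shows that $s_2\le\rho^2/M$.

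In the orthonormal basis given by the columns of $G/\sqrt M$, the matrices $\Phi$ and $\Theta$ act as $A$ and $A(I_2+M\Sigma)^{-1}$. Identity (3) does not use the rank of $C$. It shows that the $(1,1)$ entry of $B_2$ in this basis is

$$
\frac{\rho^2}{1+Ms_2}\cdot\frac{Ms_1}{1+Ms_1}\ \ge\ \frac{\rho^2}{4}\qquad\text{for every }M.
$$

### 4.2 Sharpness of the rates

Return to Assumption 1. Both $\Phi$ and $\Omega$ preserve the column space of $G$. On that space $\Phi$ has inverse $GA^{-1}(G^\top G)^{-1}G^\top$, of norm $O(1)$, and $\|\Omega\|\le\mathbb E|y_t|^2=O(M)$. So on that space $\Theta$ has an inverse of norm $O(M)$ and, for large $M$, $\Phi-\Theta$ has an inverse of norm $O(1)$. By (3), $\|B_j\|$ is of exact order $M^{-(j-1)}$. The rates in part 1 of Theorem 1 therefore cannot be improved, and the collapse holds only in the limit.

## 5 Conclusion

The first-order approximation of IS rests on the identity $B_j=\Theta^{j-1}(\Phi-\Theta)$ and the inequality $\Omega\succeq GCC^\top G^\top$. As in IS, the results concern the population coefficients of an exact DFM. The errors from estimating those coefficients, and from approximating a structural model by a DFM, are separate questions.

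## Appendix A Proofs

### A.1 Proof of Proposition 1

From $GA=\Phi G$ and (2),

$$
GK=\Phi\,G\Sigma G^\top\Omega^{-1}=\Phi(\Omega-\sigma^2I_M)\Omega^{-1}=\Phi-\Theta .
$$

Hence $G(A-KG)=(\Phi-GK)G=\Theta G$. Moving $G$ through the $j-1$ factors in $B_j$ gives $B_j=\Theta^{j-1}GK$, which is (3).

For (4), note that $y^t$ carries the same information as $(y^{t-1},a_t)$. The Gaussian pair $(v_t,a_t)$ is independent of $y^{t-1}$, and $\mathbb E[v_ta_t^\top]=\sigma^2I_M$. So $\mathbb E[v_t\mid y^t]=\sigma^2\Omega^{-1}a_t$. By (1),

$$
y_{t+1}=\Phi(y_t-v_t)+GCw_{t+1}+v_{t+1}.
$$

Conditioning on $y^t$ gives

$$
\hat y_{t+1}=\Phi y_t-\Theta a_t=(\Phi-\Theta)y_t+\Theta\hat y_t .
$$

Substitute this $k$ times into $y_t=\hat y_t+a_t$ and use (3). ∎

### A.2 Proof of Lemma 1

First, $\|\Phi\|\le\|A\|\,\|G\|^2\,\|(G^\top G)^{-1}\|=O(1)$.

The nonzero eigenvalues of $GG^\top$ are those of $G^\top G$. So (2) and Assumption 1 give a constant $\kappa>0$ such that

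$$
\Omega\succeq\lambda_{\min}(CC^\top)\,GG^\top\succeq\kappa M\,\Pi .
$$

By (2), $\Omega$ commutes with $\Pi$, and therefore $\|\Pi\Omega^{-1}\|\le1/(\kappa M)$. Since $\Phi=\Phi\Pi$, the matrix $\Theta=\sigma^2\Phi\,\Pi\Omega^{-1}$ has norm $O(1/M)$. ∎

### A.3 Proof of Theorem 1

The matrix $B_j$ has rank at most $N$, so (3) and Lemma 1 give

$$
\|B_j\|_F\le\sqrt N\,\|\Theta\|^{j-1}\|\Phi-\Theta\|=O(M^{-(j-1)}).
$$

This is part 1.

For part 2, take $M$ large enough that $\|\Theta\|<1$. We have $\mathbb E|\hat y_t|^2\le\|G\|^2\,\mathbb E|x_t|^2=O(M)$. Thus, uniformly in $k\ge1$,

$$
\mathbb E|\Theta^k\hat y_{t-k}|^2\le\|\Theta\|^{2k}\,\mathbb E|\hat y_t|^2=O(1/M). \tag{5}
$$

Letting $k\to\infty$ in (4) gives the infinite-order VAR, convergent in mean square. Taking $k=1$ gives $r_t=\Theta\hat y_{t-1}$, which (5) bounds. The two moment conditions hold by the definitions of $a_t$ and $\Omega$. Finally, $B_1=G(A\Sigma)G^\top\Omega^{-1}$ has rank $N$, because $G$ has full column rank and $A\Sigma$ is invertible by (2). ∎

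### A.4 Proof of Theorem 2

Let $\ell^\infty=\sum_{t=2}^T\log\phi(a_t)$. This is the true log-density of $(y_2,\dots,y_T)$ given the whole past $y^1$. Let $\ell$ be any of $\ell^1$, $\ell^{DFM}$ and $\ell^{ex}$, and put $Z=\ell^\infty-\ell$ and $D=\mathbb EZ$. The variable $Z$ is a quadratic polynomial in Gaussian variables, so it is integrable. By the triangle inequality, the theorem follows from two claims.

**Claim 1.** $\mathbb E|Z|\le D+\sqrt{8D}$.

This is a classical inequality of Pinsker (1964); Barron (1986) has a better constant. Here is a proof. Given $y^1$, the function $e^{\ell}$ is a probability density in $(y_2,\dots,y_T)$, so $\mathbb Ee^{-Z}=1$. With $z^-=\max(-z,0)$, we have $e^{-z}-1+z\ge(z^-)^2/2$ for all real $z$. Hence $\mathbb E(Z^-)^2\le2D$, and

$$
\mathbb E|Z|=D+2\,\mathbb EZ^-\le D+2\sqrt{2D}.
$$

**Claim 2.** $D=O(T/M^2)$.

For $\ell^1$ and $\ell^{DFM}$, equation (4) shows that the date-$t$ residual is $a_t+u_t$, where $u_t=\Theta^k\hat y_{t-k}$ with $k=1$ and $k=t-1$ respectively. The vector $u_t$ is uncorrelated with $a_t$ and satisfies $\Pi u_t=u_t$. By Lemma 1 and (5),

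$$
D=\frac12\sum_{t=2}^T\mathbb E\big[u_t^\top\Omega^{-1}u_t\big]\le\frac12\,\|\Pi\Omega^{-1}\|\sum_{t=2}^T\mathbb E|u_t|^2=O(T/M^2).
$$

For $\ell^{ex}$, conditioning on $y_1$ gives $\mathbb Ee^{\ell^1-\ell^{ex}}=1$. Jensen's inequality then gives $\mathbb E\ell^{ex}\ge\mathbb E\ell^1$, so $D$ is no larger for $\ell^{ex}$ than for $\ell^1$. ∎

## References

Barigozzi, M., D. Fresoli, and E. Ruiz (2026): "Mean Square Errors of Factors Extracted Using Principal Components, Linear Projections, and Kalman Filter," arXiv:2601.04087.

Barron, A. R. (1986): "Entropy and the Central Limit Theorem," *Annals of Probability*, 14, 336–342.

Bhamidi, S., D. Patel, and V. Pipiras (2023): "Dynamic Factor and VARMA Models: Equivalent Representations, Dimension Reduction and Nonlinear Matrix Equations," arXiv:2307.09974.

Iao, M. C., and Y. J. Selvakumar (2024): "Estimating HANK with Micro Data," arXiv:2402.11379.

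Picci, G., L. Falconi, A. Ferrante, and M. Zorzi (2022): "Hidden Factor Estimation in Dynamic Generalized Factor Analysis Models," arXiv:2211.12789.

Pinsker, M. S. (1964): *Information and Information Stability of Random Variables and Processes*, Holden-Day.

Sargent, T. J., and Y. J. Selvakumar (2023): as cited in Iao and Selvakumar (2024).
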